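# Polynomial Formulas and Exact Simulation in Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a causal effect is a polynomial function of a given set of interventional distributions, or equivalently, when it has an unbiased estimator. In any causal Bayesian network with hidden variables, this happens exactly when the ancestors of the outcome can be partitioned into pieces that single experiments reveal. We then determine when a bounded number of runs of the available experiments can be turned into an exact sample from an experiment that was never performed. The answer is given by the ideal of polynomial constraints, and it is combinatorial when no variable is hidden. For large state spaces and treatments available at all levels, both questions have complete graphical answers, even if each experiment records only some of the variables.

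## 1 Introduction

A causal Bayesian network (BN) ties together the distributions produced by different interventions. Experiments that have been performed can therefore stand in for one that has not. This is usually made precise by calling a causal effect $P_s(y)$ *identifiable* if the available distributions determine it.

Complete identification algorithms are known for observational data [Shpitser and Pearl, 2006, Huang and Valtorta, 2006] and for fully recorded experiments [Lee *et al.*, 2019, Kivva *et al.*, 2022]. For partially recorded experiments, [Lee and Bareinboim, 2020] gave a sound algorithm that assembles an effect from pieces by an exact cover, and [Kivva *et al.*, 2026] showed that the do-calculus is incomplete. The formulas produced by these algorithms generally involve division.

Formulas without division appear in [Kang and Tian, 2007], who compute the polynomial constraints on a set of interventional distributions. They shorten the computation by eliminating probabilities that are polynomials in the others, which they find with a sum rule and a product rule of [Tian and Pearl, 2002]. They do not ask whether other polynomial formulas exist. The question has a statistical meaning, because polynomials are the quantities that can be estimated without bias [Halmos, 1946].

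One may also want a sample from $P_s(Y)$. Approximate samplers are given in [Bhattacharyya *et al.*, 2020]. Exact sampling from coins of unknown bias is the subject of Bernoulli factories, where characterizations are known for an unbounded number of flips [Keane and O'Brien, 1994, Paes Leme and Schneider, 2022] and for a bounded number of flips of one coin [Goyal and Sigman, 2012]. We know of no such characterization for causal BNs, whose distributions are linked by nonlinear constraints.

This paper answers two questions.

(i) *Polynomial formulas.* When is $P_s(y)$ a polynomial in the available probabilities?

(ii) *Exact simulation.* When can a bounded number of runs of the available experiments replace one run of the experiment $s$?

For question (i), we show that the sum and product rules are complete, for every set of experiments and all state spaces, provided a factor may combine several c-components (Theorem 1). It follows that measuring the hidden variables never makes an unbiased estimator available. The criterion is NP-hard to decide.

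For question (ii), we give a necessary and sufficient condition in terms of the ideal studied by Kang and Tian (Theorem 2). Without hidden variables, the only obstacle beyond (i) is a set of outcomes after which no output is certain to be possible (Theorem 3). An experiment that contributes no factor to the polynomial formula can remove this obstacle. Finally, for large state spaces and treatments available at all levels, we answer both questions graphically, allowing partial records (Theorem 4).

## 2 Preliminaries and Problem Statement

### 2.1 Causal Bayesian Networks and Experiments

Let $G$ be a directed acyclic graph over observed variables $V=\{V_1,\dots,V_n\}$ and hidden variables $U$. Hidden variables have no parents and are independent. Every variable has a fixed finite domain with at least two states. A *model* is a choice of the tables $P(v_i|pa_i,u^i)$ and $P(u_j)$, where $pa_i$ and $u^i$ are values of the observed and hidden parents of $V_i$.

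For $A\subseteq V$, let $\partial A$ be the set of observed parents of $A$ that lie outside $A$. Let $U(A)$ be the set of hidden parents of $A$, and let $\hat A=A\cup U(A)$. Define

$$Q[A](v)=\sum_u P(u)\prod_{V_i\in A}P(v_i|pa_i,u^i). \tag{1}$$

This depends only on the values of $A\cup\partial A$. An *experiment* $t$ fixes a set $T\subseteq V$ of treated variables at the values $t$. Its distribution is $P_t(v)=Q[V\setminus T](v)$ for $v$ agreeing with $t$. Passive observation is the case $T=\emptyset$. The sum and product rules follow directly from (1).

**Lemma 1** [Tian and Pearl, 2002]

*(i) If $A\cap T=\emptyset$, $\partial A\subseteq T$, and $t$ agrees with $v$ on $\partial A$, then $Q[A](v)$ equals the marginal probability $P_t(v_A)$.*

*(ii) If $\hat A_1,\dots,\hat A_k$ are disjoint, then $Q[A_1\cup\dots\cup A_k]=\prod_j Q[A_j]$.*

### 2.2 Polynomials and Positivity

Let $\mathcal E$ be a nonempty set of available experiments. It may contain some levels of a treatment and omit others. Following [Kang and Tian, 2007], let $J$ contain an indeterminate $p^t_v$ for each $t\in\mathcal E$ and each $v$ agreeing with $t$. Let $\Psi$ be the ring homomorphism on $\mathbb R[J]$ that sends $p^t_v$ to $P_t(v)$, viewed as a function of the model. Then $\ker(\Psi)$ is the ideal of polynomial constraints.

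For a partial instantiation $a$, we write $p^t_a$ for the sum of the $p^t_v$ over all $v$ agreeing with $a$. Let $\sigma_t=\sum_v p^t_v$ and $I_0=\langle\sigma_t-1:t\in\mathcal E\rangle\subseteq\ker(\Psi)$. Let $\mathbb R_+[J]$ be the set of polynomials with nonnegative coefficients. Let $\Delta$ be the product of simplices on which all $p^t_v\ge0$ and all $\sigma_t=1$.

We use two classical results.

- *Markov's inequality.* A univariate polynomial $g$ of degree at most $N$ satisfies $|g'(0)|\le 2N^2\max_{[0,1]}|g|$.
- *Handelman's theorem* [Handelman, 1988], for the polytope $\Delta$. A polynomial that is strictly positive on $\Delta$ is congruent modulo $I_0$ to an element of $\mathbb R_+[J]$.

### 2.3 Problem

Fix a target intervention $S=s$ and a nonempty set $Y\subseteq V\setminus S$. Let $D$ consist of $Y$ and its ancestors in the subgraph $G(V\setminus S)$. Then $\partial D\subseteq S$, and

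$$P_s(y)=\sum_{d\text{ agreeing with }y}Q[D](d,s), \tag{2}$$

where $d$ denotes an instantiation of $D$.

A *run* is an independent sample from an experiment in $\mathcal E$. A *bounded procedure* makes at most $N$ runs, for some fixed $N\ge1$. It may randomize and choose its experiments adaptively, but it does not know the model.

We call $P_s(y)$ *polynomial* if it equals $\Psi(f)$ for some $f\in\mathbb R[J]$. We call $P_s(Y)$ *simulable* if some bounded procedure outputs each $y$ with probability exactly $P_s(y)$ in every model. Our goal is to characterize these two properties.

Both properties assert polynomial identities in the model parameters. They are therefore unchanged if we require them only on a nonempty open set of models, such as the strictly positive ones.

## 3 Polynomial Formulas for Causal Effects

### 3.1 Tilings

Consider the binary network with edges

$$W\to X_1,\qquad X_1\to X_2,\qquad X_1\to X_3,\qquad X_2\to X_3. \tag{3}$$

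Suppose that $\alpha_z=do(W=0,X_2=z)$ and $\beta_x=do(X_1=x,X_3=0)$ are available for all $z$ and $x$. By Lemma 1,

$$P_{W=0}(x_1,x_2,x_3)=P_{\alpha_{x_2}}(x_1,x_3)\,P_{\beta_{x_1}}(x_2). \tag{4}$$

This formula comes from the partition of $D$ into $\{X_1,X_3\}$ and $\{X_2\}$.

In general, a nonempty set $A\subseteq D$ is a *tile at $d$* if some $t\in\mathcal E$ satisfies $A\cap T=\emptyset$ and $\partial A\subseteq T$, and agrees with $(d,s)$ on $\partial A$. A *tiling at $d$* is a partition of $D$ into tiles at $d$, no two of which share a hidden parent.

**Theorem 1** *The following are equivalent.*

*(a) $P_s(y)$ is polynomial.*

*(b) Some bounded procedure estimates $P_s(y)$ without bias in every model.*

*(c) There is a tiling at every $d$ that agrees with $y$.*

*If these hold, the least degree in (a) and the least number of runs in (b) both equal the maximum, over these $d$, of the size of a smallest tiling at $d$. If they fail, every estimator using at most $N$ runs has absolute bias at least $(2N^2)^{-|\hat D|}$ in some model.*

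*Proof.* The equivalence of (a) and (b) is the argument of [Halmos, 1946]. The probability that a procedure sees a given sequence of experiments and outcomes is a constant times a monomial in $J$. So its mean is $\Psi(f)$ for some $f$ of degree at most $N$. Conversely, given $f$, choose one of its terms at random, make one run for each factor, and output a suitable multiple of the product of the corresponding indicators.

Assume (c). By Lemma 1, each term of (2) is a product of available marginals, one for each tile. This gives

$$h_y\in\mathbb R_+[J]\quad\text{with}\quad\Psi(h_y)=P_s(y), \tag{5}$$

and smallest tilings give the stated degree.

For the converse, fix $d$ agreeing with $y$, and extend $(d,s)$ to an instantiation $v$ of $V$. Choose a second value $\bar v_i\ne v_i$ of each $V_i$, and two states $0,1$ of each hidden variable. For $x\in[0,1]^{V\cup U}$, define a model as follows.

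- $U_j$ equals $1$ with probability $x_{U_j}$, and equals $0$ otherwise.
- If the observed parents of $V_i$ agree with $v$ and its hidden parents all equal $1$, then $V_i=v_i$ with probability $x_{V_i}$. In every other event, $V_i=\bar v_i$.

Write $x^C$ for the product of the coordinates indexed by $C$. Take any experiment $t$ and any nonempty $B\subseteq V\setminus T$. Let $A$ consist of $B$ and its ancestors in $G(V\setminus T)$. A departure from $v$ is passed on to every untreated child, so

$$P_t(v_B)=\begin{cases}x^{\hat A}&\text{if } t \text{ agrees with } v \text{ on }\partial A,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

In particular, $P_s(y)=x^{\hat D}$.

Each untreated variable takes only two values. By inclusion and exclusion, every available probability is a linear combination of $1$ and the monomials (6) with $t\in\mathcal E$. If $f$ has degree at most $N$, then on these models $\Psi(f)$ is a linear combination of products of at most $N$ such monomials.

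A product $x^{\hat A_1}\cdots x^{\hat A_k}$ equals $x^{\hat D}$ only if the sets $\hat A_j$ partition $\hat D$, in which case the $A_j$ form a tiling at $d$. So the coefficient of $x^{\hat D}$ in $\Psi(f)$ is zero unless there is a tiling at $d$ with at most $N$ tiles. This proves that (a) implies (c), together with the lower bound on the degree.

If there is no tiling at $d$, the bias $\Psi(f)-x^{\hat D}$ has coefficient $-1$ at $x^{\hat D}$. It has degree at most $N$ in each coordinate. Applying Markov's inequality once for each coordinate in $\hat D$ gives the bound. ∎

For example, in the network $Y_1\leftarrow X\to Y_2$, the experiments $do(Y_1=0)$ and $do(Y_2=0)$ identify $P(x,y_1,y_2)$ as $P(x,y_1)P(x,y_2)/P(x)$. The tiles are $\{X\}$, $\{X,Y_1\}$ and $\{X,Y_2\}$. There is no tiling, so no bounded procedure is unbiased.

### 3.2 Consequences

**Proposition 1** *(i) Whether $P_s(y)$ is polynomial does not depend on the numbers of hidden states. It does not change if the hidden variables are measured in every experiment.*

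*(ii) If two values $s,s'$ of $S$ differ on $\partial D$, then $P_s(y)-P_{s'}(y)$ is polynomial only if both terms are.*

*Proof.* Condition (c) does not mention hidden states. If $U$ is measured, the monomials (6) are replaced by $x^{\hat A\cup C}$, with $C\subseteq U$ and $A$ possibly empty. A product of these that equals $x^{\hat D}$ still yields a tiling.

For (ii), equation (6) gives $P_{s'}(y)=0$ in the models built from $(d,s)$. The difference then equals $x^{\hat D}$, and the same proof applies. The roles of $s$ and $s'$ are symmetric. ∎

**Proposition 2** *For $Y=V\setminus S$, deciding whether $P_s(y)$ is polynomial is NP-complete, even for binary networks without hidden variables.*

*Proof.* A tiling is a certificate. For hardness, take an instance of exact cover by 3-sets on $\{X_1,\dots,X_{3m}\}$. Make the $X_i$ sources, and add sinks $Z_1,\dots,Z_m$, each a child of every source. For each triple $C$ and each $l$, include the experiment that sets all variables outside $C\cup\{Z_l\}$ to $0$. Let the target be $P(0,\dots,0)$.

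The tiles containing $Z_l$ are exactly the sets $C\cup\{Z_l\}$. So a tiling exists if and only if there are $m$ disjoint triples. ∎

The reduction also works if each listed treatment set is available at all levels. In that setting ordinary identifiability is decidable in polynomial time [Lee *et al.*, 2019, Kivva *et al.*, 2022].

## 4 Exact Simulation of Causal Effects

Formula (4) does not describe a way to sample. We need $x_2$ to choose $\alpha_{x_2}$, and we need $x_1$ to choose $\beta_{x_1}$. Algebraically, the polynomials $h_y$ sum to one modulo $\ker(\Psi)$, while simulation requires more. The following translation is standard for Bernoulli factories.

**Lemma 2** *$P_s(Y)$ is simulable if and only if there are $g_y\in\mathbb R_+[J]$ with $\Psi(g_y)=P_s(y)$ and $\sum_y g_y\equiv1\pmod{I_0}$.*

*Proof.* A bounded procedure can be executed on a table of $N$ runs of every experiment, drawn in advance. Let $g_y$ be the sum over tables of the monomial of the table times the probability of then answering $y$. These polynomials sum to $\prod_t\sigma_t^N$.

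Conversely, multiply terms by powers of the $\sigma_t$ until every $g_y$ is homogeneous of the same degree $N$ in the indeterminates of each experiment. By homogeneity, $\sum_y g_y=\prod_t\sigma_t^N$. On a table with monomial $\mu$, answer $y$ with probability equal to the coefficient of $\mu$ in $g_y$ divided by its coefficient in $\prod_t\sigma_t^N$. ∎

### 4.1 Causal Bayesian Network with Hidden Variables

We say that $f\in\mathbb R_+[J]$ is *live on* $L\subseteq J$ if one of its monomials uses only indeterminates from $L$. We call $L$ a *support of* $\ker(\Psi)$ if any two elements of $\mathbb R_+[J]$ that are congruent modulo $\ker(\Psi)$ are either both live or both not live on $L$.

Equivalently, setting the indeterminates outside $L$ to zero turns no constraint into a nonzero polynomial with nonnegative coefficients. This can be tested through initial ideals [Einsiedler and Tuncel, 2001]. The set of $p^t_v$ that are positive in a given model is always a support.

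A *record* $\omega$ is a choice of one outcome $\omega_t$ for each $t\in\mathcal E$. We regard it as a subset of $J$, and write $p^\omega$ for the product of its elements.

**Theorem 2** *$P_s(Y)$ is simulable if and only if both of the following hold.*

*(i) There is a tiling at every $d$.*

*(ii) For every record $\omega$ there is a $y$ such that the polynomial $h_y$ in (5) is live on every support of $\ker(\Psi)$ that contains $\omega$.*

For $f,g\in\mathbb R_+[J]$, write $f\preceq g$ if $\Psi(Cg-f)\in\Psi(\mathbb R_+[J])$ for some constant $C>0$. This relation is transitive, and two such relations may be added or multiplied. Since $\Psi(\sigma_t)=1$, every indeterminate is $\preceq1$. Hence $g\preceq1$ and $fg\preceq f$ for all $f,g\in\mathbb R_+[J]$. The next lemma adapts the usual construction of a prime ideal that avoids the powers of an element.

**Lemma 3** *If $h\in\mathbb R_+[J]$ is live on every support containing $\omega$, then $(p^\omega)^m\preceq h$ for some $m\ge1$.*

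*Proof.* Suppose there is no such $m$. Choose a maximal $K\subseteq J$ such that no power of $p^\omega$ is $\preceq b$, where $b=h+\sum_{p\in K}p$. Let $L=J\setminus K$.

By maximality, for each $p\in L$ some power of $p^\omega$ is $\preceq b+p$. Let $\mu$ be a monomial in the indeterminates of $L$, possibly $1$. Multiplying these relations shows that some power of $p^\omega$ is $\preceq b+\mu$. Therefore $\mu\not\preceq b$. On the other hand, every monomial that contains an element of $K$ is $\preceq b$. For $f\in\mathbb R_+[J]$ we conclude that

$$f\text{ is live on }L\iff f\not\preceq b. \tag{7}$$

The right side depends only on $\Psi(f)$, so $L$ is a support. It contains $\omega$, because $p^\omega\not\preceq b$. But $h\preceq b$, so $h$ is not live on $L$, a contradiction. ∎

*Proof of Theorem 2.* A simulator gives an unbiased estimator of each $P_s(y)$, so (i) follows from Theorem 1. On the table that repeats $\omega$ $N$ times, it answers some $y$ with positive probability. The polynomial $g_y$ of Lemma 2 then contains $(p^\omega)^N$, so it is live on every support containing $\omega$. Since $g_y-h_y\in\ker(\Psi)$, condition (ii) follows.

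Now assume (i) and (ii), and let $y(\omega)$ be the value given by (ii). By Lemma 3, there is one $m$ with $(p^\omega)^m\preceq h_{y(\omega)}$ for all $\omega$. Let $R$ be the number of records, and expand

$$\Big(\sum_\omega p^\omega\Big)^{mR}=\prod_t\sigma_t^{mR}\equiv1\pmod{I_0}. \tag{8}$$

Each term on the left is divisible by $(p^\omega)^m$ for some $\omega$. Assign the term to $y(\omega)$, and let $e_y$ be the sum of the terms assigned to $y$. Then $e_y\preceq h_y$, and $\sum_y e_y\equiv1\pmod{I_0}$. So there are $\delta>0$ and $f_y\in\mathbb R_+[J]$ with

$$P_s(y)=\Psi(f_y+\delta e_y)\quad\text{for all }y. \tag{9}$$

Let $F=\sum_y f_y$. Summing (9) gives $\Psi(F)=1-\delta$. On $\Delta$, the values of $F$ lie in an interval $[0,B]$, which contains $1-\delta$.

The function $1/(z+\delta)$ equals $1$ at $z=1-\delta$. By the Weierstrass theorem and a constant shift, we can approximate it uniformly on $[0,B]$ by a polynomial $\varphi$ with $\varphi(1-\delta)=1$. For a close enough approximation, both $\varphi(z)$ and $1-z\varphi(z)$ are strictly positive on $[0,B]$. Handelman's theorem now gives $a,b\in\mathbb R_+[J]$ with

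$$a\equiv\varphi(F),\qquad b\equiv1-F\varphi(F)\pmod{I_0}. \tag{10}$$

Put $g_y=af_y+be_y$. Since $\Psi(a)=1$ and $\Psi(b)=\delta$, equation (9) gives $\Psi(g_y)=P_s(y)$. Also $\sum_y g_y\equiv aF+b\equiv1\pmod{I_0}$. Lemma 2 completes the proof. ∎

### 4.2 Causal Bayesian Network with No Hidden Variables

When $U=\emptyset$, we can remove the ideal from the criterion. A record is *possible* in a model if each of its outcomes has positive probability. It *displays* the pair $(v_i,pa_i)$ if some $\omega_t$ with $V_i\notin T$ agrees with that pair.

**Theorem 3** *Suppose $U=\emptyset$. Then $P_s(Y)$ is simulable if and only if there is a tiling at every $d$ and*

*(∗) for every record $\omega$ there is a $y$ such that $P_s(y)>0$ in every model in which $\omega$ is possible.*

*If $Y=D$, condition (∗) says that for every record there is a $d$ such that all the pairs $(v_i,pa_i)$, $V_i\in D$, read from $(d,s)$ are displayed.*

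*Proof.* By Theorem 2, it suffices to show that every support $L$ is the set of positive probabilities of some model. Number the variables so that parents come first. Let $t,t'\in\mathcal E$ leave $V_i$ untreated. Let $a,a'$ be instantiations of $V_1,\dots,V_{i-1}$ that agree with $t,t'$ respectively and give the same $pa_i$. Invariance of $P(v_i|pa_i)$ yields the familiar constraint (see [Duarte and Solus, 2020])

$$p^t_{av_i}\,p^{t'}_{a'}-p^t_a\,p^{t'}_{a'v_i}\in\ker(\Psi). \tag{11}$$

Call $(v_i,pa_i)$ *active* if some such $p^{t'}_{a'v_i}$ is live on $L$. A product is live exactly when both factors are. So by (11), $p^t_{av_i}$ is live if and only if $p^t_a$ is live and $(v_i,pa_i)$ is active.

Let $P(\cdot|pa_i)$ be uniform on the active values, or arbitrary if there are none. There is always an active value when $p^t_a$ is live, since $p^t_a=\sum_{v_i}p^t_{av_i}$. The polynomial $\sigma_t$ is live because it is congruent to $1$. Induction on the length of $a$ now shows that $p^t_a$ is live exactly when $P_t(a)>0$, as required.

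For the last statement, $\omega$ is possible exactly when all displayed parameters are positive. Any parameter that is not displayed can be set to zero while all the others stay positive. ∎

We return to network (3), with target $P_{W=0}(X_1,X_2,X_3)$. Take a record in which $\alpha_z$ shows $X_1=z$ and $\beta_x$ shows $X_2=1-x$. Every displayed pair for $X_3$ has $x_1=x_2$, and every displayed pair for $X_2$ has $x_1\ne x_2$. So the target is polynomial but not simulable.

Now add the experiment $\gamma=do(W=1)$. It supplies no tile, since it sets $W$ to the wrong value. Nevertheless, (∗) now holds.

- If $\alpha_0$ and $\alpha_1$ show the same value $x$ of $X_1$, and $\beta_x$ shows $X_2=z$, take $d$ from the outcome of $\alpha_z$.
- Otherwise both values of $X_1$ are displayed under $W=0$, and we take $d$ from the outcome of $\gamma$.

Theorem 3 thus guarantees a simulator. Figure 1 gives one with four runs.

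```
procedure Simulate
Step 1: Run γ, α_0, α_1. Let x*, ξ_0, ξ_1 be their values of X_1.
Step 2: If ξ_0 = ξ_1, let x = ξ_0. Otherwise let x = 1 − x*.
Step 3: Run β_x. Let z be its value of X_2.
Step 4: If ξ_z = x, output (X_1, X_2, X_3) from the run of α_z.
        Otherwise output (X_1, X_2, X_3) from the run of γ.
```

Figure 1: An exact simulator for network (3).

To check it, let $q_x=P(X_1=x|W=0)$. When $\xi_0\ne\xi_1$, the two orders are equally likely. The test in Step 4 then succeeds with probability $1/2$, whatever the outcomes of $\gamma$ and $\beta_x$. So $X_1=x$ is output with probability $q_x^2+q_0q_1=q_x$. In each case, $(X_2,X_3)$ has the correct conditional distribution.

If $X_1$ has a third state, $\gamma$ may show that state, and (∗) fails again. Simulability therefore depends on the sizes of the state spaces.

## 5 Partially Recorded Experiments

We now show that this dependence disappears for large state spaces, and we allow experiments that record only some variables. A *design* is a set of pairs $(T,Z)$ with $Z\subseteq V\setminus T$. For each pair, we may set $T$ to any level $t$ and observe $Z$. Runs, polynomial formulas and simulation now refer to the distributions $P_t(z)$.

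A nonempty set $A\subseteq D$ is a *tile of the design* if, for some pair $(T,Z)$,

- $A\cap T=\emptyset$ and $\partial A\subseteq T$, and
- $Z$ contains every variable of $A$ that lies in $Y$ or has a child in $D\setminus A$.

A tiling is again a partition of $D$ into tiles, no two of which share a hidden parent. It is *acyclic* if the tiles can be ordered so that all edges between tiles point forward.

**Theorem 4** *(a) If every observed variable has at least $n+2$ states, then $P_s(y)$ is polynomial if and only if the design has a tiling.*

*(b) There is a number $\kappa$, depending only on $G$ and the design, with the following property. If every observed and hidden variable has at least $\kappa$ states, then $P_s(Y)$ is simulable if and only if the design has an acyclic tiling. One run per tile then suffices.*

The proof is in the Appendix.

Part (a) needs some condition on the state spaces. Consider $Y_1\leftarrow X\to Y_2$ with the pairs $(\emptyset,\{Y_1\})$, $(\emptyset,\{Y_2\})$ and $(\{X\},\{Y_1,Y_2\})$. No tile for the target $P(y_1,y_2)$ contains $X$. Yet for binary $X$,

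$$P(y_1,y_2)=P_{X=0}(y_1)P(y_2)+P_{X=1}(y_2)P(y_1)-P_{X=0}(y_1)P_{X=1}(y_2). \tag{12}$$

This holds because $\big(P_x(y_1)-P_{X=0}(y_1)\big)\big(P_x(y_2)-P_{X=1}(y_2)\big)$ vanishes for both values of $x$.

## 6 Conclusion and Future Work

Identification, unbiased estimation and exact simulation are successively stronger requirements on a set of experiments. We have characterized the last two for arbitrary sets of fully recorded experiments, and for partially recorded designs with large state spaces.

Several questions remain. With hidden variables and small state spaces, our simulation criterion is algebraic, and we do not have a combinatorial form of it. Theorem 2 gives no explicit bound on the number of runs, and our value of $\kappa$ is very large. Formulas such as (12), which combine partial records with small state spaces, remain to be classified.

## Appendix: Proof of Theorem 4

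**Sufficiency.** Given a tiling, factor each term of (2) by Lemma 1. A variable of a tile $A$ that is not in $Y$ and has no child in $D\setminus A$ occurs only in the factor $Q[A]$. Summing out these variables leaves a marginal of recorded variables in each factor. So $P_s(y)$ is polynomial.

If the tiling is acyclic, take the tiles in order. For a tile $A$, run its experiment at a level that agrees on $\partial A$ with $s$ and with the values drawn for earlier tiles. The values needed were recorded. The new values on $A$, recorded or not, have conditional distribution $Q[A]$. So the values on $D$ have distribution $Q[D]$, and those on $Y$ are recorded.

**Necessity in (a).** Give each $V_i$ a *null* value, different from any value it has in $s$ or $y$. Call its other $m_i\ge n+1$ values *proper*. Let the hidden variables behave as in Theorem 1. If the observed parents of $V_i$ are proper and its hidden parents equal $1$, let $V_i$ take each proper value $v_i$ with probability $x_i(v_i|pa_i)$. In every other event, $V_i$ is null. These parameters range over an open set, so we may treat them as indeterminates.

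The available probabilities are spanned by $1$ and the $P_t(b)$, where $b$ is a proper instantiation of a set $B\subseteq Z$. Let $A$ consist of $B$ and its ancestors in $G(V\setminus T)$. Then $P_t(b)$ is zero or equals

$$x^{U(A)}\sum\ \prod_{V_i\in A}x_i(v_i|pa_i), \tag{13}$$

where the sum is over the proper values of $A\setminus B$.

This expression is homogeneous of degree one in the parameters of each variable of $\hat A$, and it involves no others. The same holds for $P_s(y)$ and $\hat D$. So if $P_s(y)$ is polynomial, it is a linear combination of products of expressions (13) whose sets $\hat A$ partition $\hat D$.

We define a linear functional $\chi$ on the monomials of these products. Such a monomial mentions each $V_l\in D$ in its own factor and in the factor of each child in $D$, possibly with different values. Let $k_l$ be the number of distinct values among these mentions, together with the value in $y$ if $V_l\in Y$. Then $k_l\le n+1\le m_l$. Let $\chi$ of the monomial be $\prod_l w_l(k_l)$, where

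$$w_l(k)=(-1)^{k-1}\Big/\binom{m_l-1}{k-1}.$$

These weights are a rescaling of the Möbius function of the partition lattice. For $1\le k<m_l$ they satisfy

$$k\,w_l(k)+(m_l-k)\,w_l(k+1)=0. \tag{14}$$

Every monomial of $P_s(y)$ has all $k_l=1$, so $\chi(P_s(y))>0$.

Suppose there is no tiling. Then each product has a factor (13) with a variable $V_l\in A\setminus Z$ that lies in $Y$ or has a child in $D\setminus A$. This variable is summed over. Fix all other summation variables in the product.

The mentions of $V_l$ inside this factor share the summation value. Its mentions in other factors are fixed treatment levels. Together with its value in $y$, if any, they show $k$ distinct values, where $1\le k\le n$. Summing $\chi$ over the values of $V_l$ gives a multiple of the left side of (14). So $\chi$ vanishes on every product, and $P_s(y)$ is not polynomial.

**Necessity in (b).** We construct two models in which the same record is possible. If there is no acyclic tiling, they will have no possible value of $Y$ in common.

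*States.* A *label* consists of a pair $(T,Z)$ of the design and a family of bits $b_{\pi,l}$. There is one bit for every sequence $\pi=(W_1,\dots,W_r)$ of $r\ge2$ distinct observed variables and every $1\le l\le r$. Let $\Lambda$ be the set of labels, and let $\kappa=9|\Lambda|+1$.

Identify some states of each hidden variable with $\Lambda$. Identify some states of each observed variable with the triples (label, flag, mark), where the flag and the mark lie in $\{0,1,2\}$. Do this so that no value in $s$ is such a triple. The remaining observed states have no label, and their bits, flag and mark are taken to be $0$.

*The record.* Give each experiment $e=(T,Z,t)$ a label $\lambda(e)$ with pair $(T,Z)$. Read the indices in $\pi$ cyclically. If $W_{l-1}\in T$, the bit $b_{\pi,l}$ of $\lambda(e)$ is the bit $b_{\pi,l-1}$ of the value that $t$ assigns to $W_{l-1}$, complemented when $l=1$. Otherwise it is $0$.

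For $c\in\{1,2\}$, define a complete outcome $\omega^c_e$. Treated variables take the values $t$, and hidden variables take the value $\lambda(e)$. In topological order, each untreated $V_i$ receives

- the label $\lambda(e)$;
- the mark $0$ if $V_i\in Z$, and the mark $c$ otherwise;
- as its flag, the maximum of the flags of its parents in $D$ and the marks of its parents in $D\cap T$, or $0$ if it has no parents in $D$.

Labels and flags do not depend on $c$. So $\omega^1_e$ and $\omega^2_e$ agree on $Z$, and they define the same record.

*The models.* In model $c$, hidden variables are uniform on $\Lambda$. Consider a configuration of all parents of $V_i$. If it occurs in some $\omega^c_e$ that leaves $V_i$ untreated, then $V_i$ is uniform on the values it has in such outcomes. Otherwise $V_i$ takes a fixed default value with flag $c$ and mark $0$.

The record is possible in both models. On a table that repeats it, a simulator answers some $y$ with positive probability. This $y$ must satisfy $P_s(y)>0$ in both models.

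Under $s$ in model $c$, induction shows that all flags and marks in $D$ lie in $\{0,c\}$. Since $y$ is possible for both values of $c$, all its flags and marks are $0$. Fix $c$, and fix a complete outcome $(v,u)$ that extends $y$ and has positive probability under $s$.

A flag $c$ passes to every child in $D$, and every variable of $D$ has a directed path to $Y$ within $D$. So all flags in $D$ are $0$, and no default value was used. Hence for each $V_i\in D$ there is an experiment $e_i$, not treating $V_i$, such that $(v,u)$ agrees with $\omega^c_{e_i}$ on $V_i$ and all its parents. In particular, $v_i$ has label $\lambda(e_i)$.

*The tiling.* Partition $D$ according to the labels in $v$. Let $A$ be a class, and let $(T,Z)$ be the pair in its label. Then $A\cap T=\emptyset$.

An observed parent of $V_i\in A$ that is not in $T$ has the same label as $V_i$. It is not in $S$, since the values in $s$ have no labels, so it lies in $A$. Thus $\partial A\subseteq T$. A hidden parent of $A$ equals the label of $A$, so distinct classes share no hidden parent.

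A variable in $A\setminus Z$ has mark $c$, so it is not in $Y$. If it had a child in another class, the experiment of that child would treat it, and the child would have flag $c$. So it has no such child, and the classes form a tiling.

Finally, suppose that distinct classes $A_1,\dots,A_r$ form a cycle, with $W_l\in A_l$ a parent of a variable in $A_{l+1}$. Let $\pi=(W_1,\dots,W_r)$. The experiment of that child treats $W_l$ at its value in $v$. By the definition of the labels,

$$b_{\pi,1}(A_1)=b_{\pi,2}(A_2)=\dots=b_{\pi,r}(A_r)=1-b_{\pi,1}(A_1),$$

which is impossible. The tiling is therefore acyclic. ∎
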